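# The Noise Threshold for Globally Optimal Power System State Estimation with Line Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the noise level at which weighted least squares (WLS) state estimation becomes computationally intractable. The measurements are those studied by Zhang, Madani and Lavaei: voltage magnitudes at all $N$ buses, and active flows on a connected spanning set of lines. The noise is Gaussian with level $\sigma$. We show that the difficulty of the problem is governed by $\sigma^4N$. On every network with bounded local parameters, a convex relaxation in polar coordinates returns the global WLS estimate of both magnitudes and angles when $\sigma\le cN^{-1/4}$. Above this level its gap is $O(\sigma^4N)$. Both bounds are optimal. The problem is NP-hard under randomized reductions at noise level $N^{-1/4+\epsilon}$, even up to an additive error $c\sigma^4N$. The hardness holds when the readings are drawn from the assumed Gaussian model, on networks of identical lossless lines, and under arbitrarily tight operating limits. The proof converts the second-order bias of many independent meters into a prescribed linear cost.

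**Index Terms**—Power system state estimation, convex relaxations, global optimality, computational complexity.

## Nomenclature

*A. Sets and numbers*

- $\mathcal N$, $N$: set and number of buses.
- $\mathcal L'$, $M$: set of metered lines and number of measurements.
- $\Omega$, $\mathcal K$: box of operating limits and subspace of consistent angles.

*B. Input signals and constants*

- $z_j$, $\eta_j$, $\sigma_j$: reading, noise and noise level of measurement $j$.
- $y_l$: admittance of line $l$.
- $\Lambda$: bound on the local parameters of the network.

*C. Variables and functions*

- $V_k$, $\theta_k$, $\vartheta_l$: bus magnitude, bus angle and line angle difference.
- $\mathbf x$, $\mathbf x^\star$: vector of magnitudes and line angles, and its true value.
- $F$, $\check F$: WLS objective and its convex relaxation.

## I. Introduction

Control centers estimate the voltages of a grid by fitting the power flow equations to noisy readings. The standard criterion is WLS, which gives the maximum likelihood estimate under Gaussian noise. Its objective is non-convex, so a converged iteration need not have found that estimate.

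### A. Convex Relaxations for State Estimation

Semidefinite programming (SDP) was first applied to this problem in [2]. Zhang, Madani and Lavaei [1] asked how far line measurements reduce its complexity. They proved that conic relaxations recover the state from noiseless voltage magnitudes and active flows on a spanning tree, under a condition on the line angles. For noisy data they bounded the error of a penalized SDP. That program does not minimize the WLS objective, so global WLS estimation, the first difficulty they list, remained open.

Later work developed local algorithms [3] and studied spurious critical points [4]. Guzel and Zhang [5] reported that the usual SDP bounds are very loose under noise, and gave an optimality certificate for the angles when the magnitudes are held fixed.

The closest result to ours is due to Guzel, McRae and Zhang [6, Thm. 9]. They prove that this certificate succeeds when the largest measurement error is at most a network-dependent multiple of $\rho_{\rm obs}/\sqrt N$. Here $\rho_{\rm obs}$ is the observability margin, which can itself decay with $N$. Their setting allows deterministic noise and general placements of paired active and reactive meters, but it does not optimize over the magnitudes.

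### B. Hardness of State Estimation

State estimation is often described as NP-hard [1], [3], and hardness is proved for AC feasibility in [7], [8]. Those reductions choose the data. In state estimation the data are small random perturbations of exactly consistent values, and such instances can be much easier. For example, phase synchronization is NP-hard in the worst case, yet on the complete graph its SDP is exact under very strong Gaussian noise [9]. To our knowledge, no hardness result was available for the measurements of [1] with readings drawn from the model.

### C. Contributions

We prove matching upper and lower bounds for the WLS problem under operating limits, with magnitudes and angles both unknown.

| Quantity | Achieved on every network | Intractable in general |
|---|---|---|
| Noise level for global solution in polynomial time | $cN^{-1/4}$ | $N^{-1/4+\epsilon}$ |
| Additive error in polynomial time | $C\sigma^4N$ | $c\sigma^4N$ |
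| Time for global solution, up to polynomial factors | $e^{O(\sigma^4N\ln N)}$ | $e^{o(\sigma^4N)}$ |

The upper bounds are Theorems 1 and 2. They hold under Assumption 1 below for $\sigma^2\ln N\le c$, and they involve neither the observability margin nor the algebraic connectivity. The lower bounds follow from Theorem 3. The first two assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the third assumes the gap exponential time hypothesis.

Several ingredients are classical. Sums of convex envelopes go back to [10], and polar relaxations are used for optimal power flow in [11]. Exactness at small residuals is studied for SDP relaxations in [12]. The bias of nonlinear least squares is computed in [13], and its persistence in models with many parameters is the Neyman–Scott effect [14]. The main new step is to show that this bias can be designed to encode a hard problem.

### D. Notations

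Bold letters denote vectors and matrices, and $\mathsf j$ is the imaginary unit. The norm $\|\cdot\|$ is Euclidean. The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on $N$ or $\sigma$. Real inputs are assumed to be available to any requested number of digits.

## II. Preliminaries

### A. System Modeling

Let $\mathcal G$ be a simple graph on $N\ge2$ buses, and let $\mathcal G'=(\mathcal N,\mathcal L')$ be a connected spanning subgraph. Write the voltages as $V_ke^{\mathsf j\theta_k}$. For a line $l=(s,t)$, put $\vartheta_l=\theta_s-\theta_t$. The active power entering the line at $s$ is

$$p_l=V_s^2\,\mathrm{Re}\,y_l-V_sV_t|y_l|\cos(\vartheta_l-\measuredangle y_l).\tag{1}$$

The measured quantities are:

- (i) $V_k^2$ at every bus;
- (ii) $p_l$ on every line of $\mathcal G'$;
- (iii) optionally, any other active or reactive flows on lines of $\mathcal G'$, and injections at buses whose lines all belong to $\mathcal G'$.

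Each is a smooth function $h_j$ of $\mathbf x=((V_k)_{k\in\mathcal N},(\vartheta_l)_{l\in\mathcal L'})$. The readings are $z_j=h_j(\mathbf x^\star)+\eta_j$, where the $\eta_j$ are independent centered Gaussian variables with variances $\sigma_j^2$.

Let $\mathcal K$ be the subspace of vectors $\mathbf x$ whose line angles are differences of real bus angles. The operating limits form a box

$$\Omega=[V_-,V_+]^N\times\prod_{l\in\mathcal L'}I_l,\qquad I_l\subseteq[\measuredangle y_l,\measuredangle y_l+\pi],$$

where each $I_l$ is a closed interval. The largest choice of $I_l$ is the closure of the angle condition in [1]. With $\sigma=\min_j\sigma_j$ and $w_j=\sigma^2/\sigma_j^2$, the WLS problem is

$$F^{\rm opt}=\min_{\mathbf x\in\Omega\cap\mathcal K}F(\mathbf x),\qquad F(\mathbf x)=\frac12\sum_{j=1}^Mw_j\big(h_j(\mathbf x)-z_j\big)^2.\tag{2}$$

Thus $F$ is $\sigma^2/2$ times the WLS cost of [1], and $\mathbb EF(\mathbf x^\star)=\sigma^2M/2$. Since the angles are real numbers, states that wind by $2\pi$ around a cycle are excluded.

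**Assumption 1.** For some $\Lambda\ge2$, all degrees are at most $\Lambda$, and

$$\Lambda^{-1}\le|y_l|\le\Lambda,\qquad \sigma_j\le\Lambda\sigma,\qquad 0\le V_-<V_+\le\Lambda .$$

The true state lies in $\Omega\cap\mathcal K$, and each of its coordinates is at distance at least $1/\Lambda$ from its limits.

### B. Convex Relaxation in Polar Coordinates

The *star* of bus $k$ is the subvector $\mathbf x_k$ containing $V_k$, the magnitudes of its neighbors in $\mathcal G'$, and the angles of its lines in $\mathcal G'$. Let $\Omega_k$ be the corresponding box. Every coordinate belongs to at least one and at most $\Lambda+1$ stars.

Let $\mathcal M_k$ be the set of measurements that involve only $\mathbf x_k$, and let $m_j\ge1$ be the number of these sets containing $j$. Then $F=\sum_kF_k$, where

$$F_k(\mathbf x_k)=\frac12\sum_{j\in\mathcal M_k}\frac{w_j}{m_j}\big(h_j(\mathbf x_k)-z_j\big)^2 .$$

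Let $\check F_k$ be the largest convex function below $F_k$ on $\Omega_k$. We study the relaxation

$$\underset{\mathbf x\in\Omega\cap\mathcal K}{\text{minimize}}\quad\check F(\mathbf x):=\sum_{k\in\mathcal N}\check F_k(\mathbf x_k).\tag{3}$$

It has no tuning parameter. Its value is always a lower bound on $F^{\rm opt}$, and its solutions are feasible states.

**Remark 1.** For bounded readings, (3) is approximated within $\varepsilon$ by a linear program of size polynomial in $N/\varepsilon$. Place a grid of mesh $\varepsilon/(CN)$ on each $\Omega_k$. Assign to each star a probability vector on its grid with mean $\mathbf x_k$, and minimize the total expected cost. The error bound holds because $F_k$ is Lipschitz and each point is an average of the corners of its grid cell.

## III. Exact Recovery of the WLS Estimate

Assumption 1 is in force throughout this section, and all constants depend only on $\Lambda$.

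**Definition 1 (Regularity).** A point $\mathbf x\in\Omega$ is *regular at bus $k$* if every coordinate of $\mathbf x_k$ is at distance at least $1/(2\Lambda)$ from its limits, and $|h_j(\mathbf x)-z_j|\le\delta$ for all $j\in\mathcal M_k$. The constant $\delta$ is fixed by the next lemma.

**Lemma 1.** *There are $\delta,\mu>0$ such that, for arbitrary readings, if $\mathbf x'$ is regular at $k$, then*

$$\check F_k(\mathbf x_k)\ge F_k(\mathbf x'_k)+\nabla F_k(\mathbf x'_k)^\top(\mathbf x_k-\mathbf x'_k)+\mu\|\mathbf x_k-\mathbf x'_k\|^2\tag{4}$$

*for all $\mathbf x_k\in\Omega_k$. In particular, $\check F_k(\mathbf x'_k)=F_k(\mathbf x'_k)$.*

*Proof:* See Appendix A. ∎

**Corollary 1.** *Let $\mathbf x'$ be feasible and regular at every bus, with $\nabla F(\mathbf x')\perp\mathcal K$. Then $\mathbf x'$ is the unique solution of both (2) and (3).*

*Proof:* Summing (4) gives $F(\mathbf x)\ge\check F(\mathbf x)\ge F(\mathbf x')+\mu\|\mathbf x-\mathbf x'\|^2$ for every feasible $\mathbf x$. ∎

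A stationary point found by any method can therefore be certified by inspecting each bus separately. It remains to show that such a point exists. Small noise does not obviously suffice, because least squares can concentrate the errors of many meters on a few lines. The next lemma limits this concentration.

**Lemma 2.** *Suppose that $\sigma^2\ln N\le c$. With probability at least $1-N^{-2}$, there is a feasible $\mathbf x^\circ$ such that*

$$\|\boldsymbol\eta\|_\infty+\|\mathbf x^\circ-\mathbf x^\star\|_\infty\le C\sigma\sqrt{\ln N},$$

*and every feasible $\mathbf x$ with*

$$\check F(\mathbf x)\le F^{\rm opt}+\sigma^4N\tag{5}$$

*satisfies $\|\mathbf x-\mathbf x^\circ\|\le C\sigma^2\sqrt N$.*

*Proof:* See Appendix B. ∎

**Theorem 1.** *Suppose that $\sigma^2\ln N\le c$. The following statements hold with probability at least $1-N^{-2}$.*

*(a) Every feasible $\mathbf x$ satisfying (5) has $F(\mathbf x)\le\check F(\mathbf x)+C\sigma^4N$. In particular, every solution $\check{\mathbf x}$ of (3) obeys*

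$$\check F(\check{\mathbf x})\le F^{\rm opt}\le F(\check{\mathbf x})\le\check F(\check{\mathbf x})+C\sigma^4N .$$

*(b) If $\sigma\le cN^{-1/4}$, then (2) and (3) have the same value and the same unique solution $\hat{\mathbf x}$. This point meets the conditions of Corollary 1, and*

$$\|\hat{\mathbf x}-\mathbf x^\star\|_\infty\le C\big(\sigma\sqrt{\ln N}+\sigma^2\sqrt N\big).\tag{6}$$

*Proof:* See Appendix C. ∎

The proof shows that the non-convexity matters at only $O(\sigma^4N)$ buses. Searching for those buses solves the problem above the threshold as well.

**Theorem 2.** *Suppose that $\sigma^2\ln N\le c$, and let $0<\varepsilon<1$. With probability at least $1-N^{-2}$, a feasible $\mathbf x$ with $F(\mathbf x)\le F^{\rm opt}+\varepsilon$ can be found in time*

$$(N/\varepsilon)^{C\sigma^4N}\,\mathrm{poly}\big(N,\ln(1/\varepsilon)\big).$$

*The first factor can be omitted when $\sigma\le cN^{-1/4}$.*

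*Proof:* See Appendix D. ∎

**Remark 2.** The unpenalized SDP relaxation has no comparable guarantee. Consider lossless lines with measurements (i) and (ii). The Hermitian matrix with $X_{kk}=z_k$, with $X_{st}=\mathsf jz_l/|y_l|$ for $l=(s,t)$, and with zeros elsewhere fits every reading. Under light loading it is diagonally dominant, so the SDP lower bound is zero.

## IV. Hardness Above the Threshold

We use the following consequence of [15]: there is $\alpha>0$ such that it is NP-hard to approximate the maximum cut of a cubic graph on $n$ vertices within $\alpha n$. Components can be treated separately, so we consider connected graphs.

**Theorem 3.** *Fix any limits $0<V_-<V_+$ and $I_l=[-\theta_0,\theta_0]$ with $0<\theta_0\le\pi/2$. There are constants $\Lambda,\sigma_0,c,C>0$ with the following property. Given a connected cubic graph $\mathcal H$ on $n$ vertices and $0<\sigma\le\sigma_0$, one can construct a network, noise levels and a true state in time $\mathrm{poly}(n,1/\sigma)$ such that:*

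*(a) Assumption 1 holds and $cn\le\sigma^4N\le Cn$. All degrees are at most four, and all lines have admittance $-\mathsf j$. The measurements are (i) and (ii), with $\mathcal G'=\mathcal G$.*

*(b) With probability at least $0.99$ over the Gaussian noise, the maximum cut of $\mathcal H$ can be computed within $\alpha n$, in polynomial time, from the readings and either of the following:*

- *any feasible $\mathbf x$ with $F(\mathbf x)\le F^{\rm opt}+c\sigma^4N$;*
- *any number within $c\sigma^4N$ of $F^{\rm opt}$.*

*Proof:* The construction occupies the next two subsections. The proof is completed in Appendix G. ∎

**Corollary 2.** *Fix the limits and constants of Theorem 3, and let $0<\gamma<1/4$. Consider the instances satisfying Assumption 1 with $\sigma\le N^{-\gamma}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm produces either output in Theorem 3(b) with probability at least $2/3$ on all these instances. The probability includes the measurement noise.*

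*Proof:* Take $\sigma=\min\{\sigma_0,(Cn)^{-\gamma/(1-4\gamma)}\}$. Then $N\le Cn\sigma^{-4}\le\sigma^{-1/\gamma}$, which is polynomial in $n$. Build the instance, sample its noise and run the algorithm. This approximates the maximum cut with probability at least $2/3-0.01$. Taking the median of repeated runs amplifies the probability. ∎

Hence no relaxation solvable in polynomial time improves the order of the gap in Theorem 1(a), or the exponent $1/4$ in Theorem 1(b). The same reduction turns a running time $e^{o(\sigma^4N)}\mathrm{poly}(N)$ into an $e^{o(n)}$ approximation algorithm for cubic maximum cut. The standard reductions from sparse 3SAT have linear size, so this would contradict the randomized gap exponential time hypothesis [16].

The threshold also has a statistical meaning. By (6), all WLS estimates of magnitudes and line angles converge uniformly to their true values when $\sigma N^{1/4}\to0$. This condition cannot be weakened.

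**Corollary 3.** *For the limits of Theorem 3, there are arbitrarily large instances satisfying Assumption 1, with a fixed $\Lambda$ and $\sigma\le CN^{-1/4}$, on which every solution of (2) has $\max_k|\hat V_k-V_k^\star|\ge c$ with probability at least $0.99$.*

*Proof:* See Appendix G. ∎

For the construction, rescale the voltage base so that

$$V_-=\frac1{1+\zeta},\qquad V_+=\frac1{1-\zeta},\qquad 0<\zeta<1 .$$

This changes $\sigma$ and $F$ by constant factors. All true magnitudes will equal one, and (1) becomes $p_l=V_sV_t\sin\vartheta_l$. From now on, constants depend only on $\zeta$ and $\theta_0$ unless stated otherwise.

### A. Conversion of Noise into a Linear Cost

The line angle that fits squared magnitudes $u,u'$ and a flow $p$ is

$$A(u,u',p)=\arcsin\big(p/\sqrt{uu'}\big).$$

At the point $(1,1,\sin\varphi)$, with $T=\tan\varphi$, its derivatives are

$$A_u=A_{u'}=-\frac T2,\qquad A_p=\frac1{\cos\varphi},\qquad A_{uu}=A_{u'u'}=\frac{3T+T^3}4,\qquad A_{pp}=T+T^3 .$$

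Independent noises of level $\sigma$ therefore bias the fitted angle by about $\sigma^2\beta(\varphi)$, where

$$\beta(\varphi):=\tfrac12(A_{uu}+A_{u'u'}+A_{pp})=\tfrac54\tan\varphi+\tfrac34\tan^3\varphi .$$

Put $a=\theta_0/4$. The angles $2a,-a,-a,0$ sum to zero, but their biases do not:

$$\bar\beta:=\beta(2a)-2\beta(a)>0 .$$

Consider a path of $4d+1$ lines whose true angles are $0$ followed by $d$ copies of $(2a,-a,-a,0)$. View the sum of its fitted angles as a function of its readings, and let $\mathbf g$ be the gradient at the true readings. The entries of $\mathbf g$ are bounded, and they vanish at the two end buses. By periodicity,

$$R:=\|\mathbf g\|^2=1+\bar Rd$$

for a constant $\bar R\ge4$.

**Definition 2 (Bias network).** For $0<f\le1$, let

$$d=\Big\lceil\frac1{f\sigma^2}\Big\rceil,\qquad q=\Big\lceil\frac{f\bar R}{\bar\beta\sigma^2}\Big\rceil .\tag{7}$$

Take two binary trees with $q$ leaves and depth $\lceil\log_2q\rceil$. Join corresponding leaves by $q$ disjoint copies of the path above, and join the roots by one line each to terminals $s_0$ and $t_0$. All lines are oriented from $s_0$ toward $t_0$.

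The lines outside the paths are called tree lines and have true angle zero. Every line and every non-terminal bus has a meter with noise level $\sigma$. The contribution of these meters to $F$ is denoted by $F_{\rm b}$.

For small $\sigma$, the bias network has $\Theta(\sigma^{-4})$ buses. Its terminals have equal true angles, but the noise makes the estimator pull them apart.

**Lemma 3.** *Fix $f$, and let $\sigma$ be sufficiently small in terms of $f$. There are functions $Q$ and $U\ge0$ of the readings of the bias network, with $Q$ efficiently computable and $\mathbb EU\le Cf^2$, such that*

$$\big|\min F_{\rm b}-(Q-f\Delta)\big|\le U .\tag{8}$$

*This holds simultaneously for all terminal magnitudes in $[V_-,V_+]$ and all $\Delta=\theta_{s_0}-\theta_{t_0}\in[-\pi,\pi]$. The minimum is over the states of the non-terminal buses that respect the limits.*

*Proof:* See Appendix E. ∎

### B. Encoding of Maximum Cut

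Let $\kappa>0$ be a small constant. For each vertex $i$ of $\mathcal H$, create a *main* bus $i$ and four *auxiliary* buses $i^+,i^-,i',i''$. Their true angles are $0,\kappa,-\kappa,\kappa,0$, respectively. The lines are as follows.

| Line | True angle | Weight |
|---|---|---|
| $(i^\pm,i)$ | $\pm\kappa$ | $1$ |
| $(i',i)$ | $\kappa$ | $6\kappa$ |
| $(i'',i')$ | $-\kappa$ | $1$ |
| $(i^+,k^-)$ and $(k^+,i^-)$ for each edge $ik$ of $\mathcal H$ | $2\kappa$ | $\kappa$ |

Voltage meters have weight $\kappa^4$ at main buses and weight $1$ at auxiliary buses. A meter of weight $w$ has noise level $\sigma/\sqrt w$, as in (2). We call this network the *core*.

The full network is obtained by attaching, for each $i$, a bias network with $s_0=i$, $t_0=i''$ and $f=6\kappa^2$. To describe its objective, put $\varrho_j=h_j(\mathbf x)-h_j(\mathbf x^\star)$ and

$$\Phi=\frac12\sum_{j\in\text{core}}w_j\varrho_j^2+f\sum_i(\theta_{i''}-\theta_i).$$

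Also define

$$\chi_i=\frac1{V_i}-1\in[-\zeta,\zeta],\qquad\Psi(\boldsymbol\chi)=\sum_{ik\in\mathcal H}\chi_i\chi_k .$$

**Lemma 4.** *For sufficiently small $\kappa$, every state of the core within the limits satisfies*

$$\Phi\ge2\kappa^3\Psi(\boldsymbol\chi)-3\kappa^3n-C\kappa^4n .$$

*Conversely, each $\boldsymbol\chi\in[-\zeta,\zeta]^n$ is realized by such a state with*

$$\Phi\le2\kappa^3\Psi(\boldsymbol\chi)-3\kappa^3n+C\kappa^4n .$$

*Proof:* See Appendix F. ∎

Minimizing the multilinear function $\Psi$ over its box is the maximum cut problem for $\mathcal H$.

## V. Conclusions

With the measurements of [1], global WLS estimation is solved by a convex program up to noise of order $N^{-1/4}$, and it is intractable at any larger power of $N$. Above the threshold, the best additive error attainable in polynomial time has order $\sigma^4N$, and the relaxation (3) attains it.

The constants have not been optimized, and no numerical tests are reported. The hardness is a worst case over networks and uses a large, fixed ratio between meter accuracies. It concerns the WLS criterion itself: inverting (1) line by line still estimates each coordinate within $O(\sigma\sqrt{\ln N})$. The thresholds for planar networks and for the least absolute value criterion are left open.

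## Appendix

### A. Proof of Lemma 1

Primes denote values at $\mathbf x'$. Since $V_t'\ge1/(2\Lambda)$, every magnitude in the star satisfies $|V_t-V_t'|\le2\Lambda|V_t^2-V_t'^2|$.

For a line $l=(s,t)$ of the star, put $\varphi=\vartheta_l-\measuredangle y_l\in[0,\pi]$. Equation (1) gives

$$|y_l|V_s'V_t'\,|\cos\varphi-\cos\varphi'|\le|p_l-p_l'|+C\big(|V_s-V_s'|+|V_t-V_t'|\big).$$

The midpoint of $\varphi$ and $\varphi'$ is at distance at least $1/(4\Lambda)$ from $0$ and $\pi$. Hence

$$|\cos\varphi-\cos\varphi'|=2\sin\frac{\varphi+\varphi'}2\,\Big|\sin\frac{\varphi-\varphi'}2\Big|\ge c|\varphi-\varphi'| .$$

Write $F_k=\frac12\|\mathbf r\|^2$, where $\mathbf r(\mathbf x_k)$ is the vector of weighted residuals. All measurements used above belong to $\mathcal M_k$, so

$$\|\mathbf r(\mathbf x_k)-\mathbf r(\mathbf x_k')\|\ge c_0\|\mathbf x_k-\mathbf x_k'\|\tag{9}$$

for a constant $c_0>0$. This step used only the distance of $\mathbf x_k'$ from the limits.

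Let $\mathbf u=\mathbf x_k-\mathbf x_k'$ and $\mathbf e=\mathbf r(\mathbf x_k)-\mathbf r(\mathbf x_k')-\nabla\mathbf r(\mathbf x_k')\mathbf u$. Taylor's theorem gives $\|\mathbf e\|\le C\|\mathbf u\|^2$. Expanding the square yields

$$\begin{aligned}F_k(\mathbf x_k)-F_k(\mathbf x_k')-\nabla F_k(\mathbf x_k')^\top\mathbf u&=\tfrac12\|\mathbf r(\mathbf x_k)-\mathbf r(\mathbf x_k')\|^2+\mathbf r(\mathbf x_k')^\top\mathbf e\\&\ge(c_0^2/2-C\delta)\|\mathbf u\|^2 .\end{aligned}$$

Take $\mu=c_0^2/4$ and $\delta=\mu/C$. The right side of (4) is then a convex function below $F_k$, so it also lies below $\check F_k$. ∎

### B. Proof of Lemma 2

Multiply $h_j$, $z_j$ and $\eta_j$ by $\sqrt{w_j}\in[1/\Lambda,1]$, so that $\boldsymbol\eta$ has covariance $\sigma^2\mathbf I$. Let $\mathbf J$ be the Jacobian of $\mathbf h$ at $\mathbf x^\star$. Linearizing (9) at $\mathbf x^\star$, squaring and summing over $k$ gives $\|\mathbf J\mathbf u\|\ge c\|\mathbf u\|$ for all $\mathbf u$. Define

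$$\boldsymbol\xi=\arg\min_{\mathbf u\in\mathcal K}\|\mathbf J\mathbf u-\boldsymbol\eta\|,\qquad\mathbf x^\circ=\mathbf x^\star+\boldsymbol\xi .$$

Since $\|\mathbf J\boldsymbol\xi\|\le\|\boldsymbol\eta\|$, the linear map $\boldsymbol\eta\mapsto\boldsymbol\psi:=(\boldsymbol\xi,\boldsymbol\eta)$ has norm at most $C$. Thus $\boldsymbol\psi$ has at most $CN$ coordinates, each centered Gaussian with variance at most $C\sigma^2$.

The norm $\|\boldsymbol\psi\|_4$ is a $C$-Lipschitz function of $\boldsymbol\eta$ with mean at most $C\sigma N^{1/4}$. A $C$-Lipschitz function of $\boldsymbol\eta$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2C^2\sigma^2)}$ [17]. Together with a union bound, this shows that

$$\|\boldsymbol\psi\|_\infty\le C\sigma\sqrt{\ln N},\qquad\|\boldsymbol\psi\|_4\le C\sigma N^{1/4}$$

with probability at least $1-N^{-2}$. On this event, $\mathbf x^\circ$ is feasible and regular at every bus if $\sigma^2\ln N$ is small enough.

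Taylor expansion of $\mathbf h$ and its Jacobian gives

$$\nabla F(\mathbf x^\circ)=\mathbf J^\top(\mathbf J\boldsymbol\xi-\boldsymbol\eta)+\mathbf e .$$

Each $|e_i|$ is at most $C$ times a sum of boundedly many squared entries of $\boldsymbol\psi$. Each entry occurs in boundedly many of these sums. Therefore $\|\mathbf e\|\le C\|\boldsymbol\psi\|_4^2\le C\sigma^2\sqrt N$.

The term $\mathbf J^\top(\mathbf J\boldsymbol\xi-\boldsymbol\eta)$ is orthogonal to $\mathcal K$ by the definition of $\boldsymbol\xi$. Summing (4) at $\mathbf x^\circ$ thus gives, for every feasible $\mathbf x$,

$$\check F(\mathbf x)\ge F(\mathbf x^\circ)-C\sigma^2\sqrt N\,\|\mathbf x-\mathbf x^\circ\|+\mu\|\mathbf x-\mathbf x^\circ\|^2 .$$

Since $F(\mathbf x^\circ)\ge F^{\rm opt}$, condition (5) implies $\|\mathbf x-\mathbf x^\circ\|\le C\sigma^2\sqrt N$. ∎

### C. Proof of Theorem 1

Choose a constant $\delta_1>0$ such that $\|\boldsymbol\eta\|_\infty\le\delta_1$ and $\|\mathbf x_k-\mathbf x_k^\star\|_\infty\le4\delta_1$ imply regularity at $k$. Work on the event of Lemma 2, with $c$ small enough that $\|\boldsymbol\eta\|_\infty$ and $\|\mathbf x^\circ-\mathbf x^\star\|_\infty$ are at most $\delta_1$. Put

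$$\mathcal S(\mathbf x)=\{k:\|\mathbf x_k-\mathbf x_k^\star\|_\infty>2\delta_1\}.$$

Each $k\in\mathcal S(\mathbf x)$ has $\|\mathbf x_k-\mathbf x_k^\circ\|>\delta_1$. For feasible $\mathbf x$ satisfying (5), Lemma 2 therefore gives

$$|\mathcal S(\mathbf x)|\le(\Lambda+1)\delta_1^{-2}\|\mathbf x-\mathbf x^\circ\|^2\le C_1\sigma^4N .\tag{10}$$

For $k\notin\mathcal S(\mathbf x)$, Lemma 1 gives $F_k(\mathbf x_k)=\check F_k(\mathbf x_k)$. For the remaining buses, $0\le\check F_k\le F_k\le C$. This proves (a).

If $C_1\sigma^4N<1$, then $\mathcal S(\check{\mathbf x})$ is empty. All points near $\check{\mathbf x}$ are then regular at every bus, so $F=\check F$ near this interior point of $\Omega$. Optimality gives $\nabla F(\check{\mathbf x})\perp\mathcal K$, and Corollary 1 applies. The bound (6) follows from Lemma 2. ∎

### D. Proof of Theorem 2

Work on the same event. Take square roots of the voltage readings and solve (1) for each line angle. The resulting vector $\mathbf x^{\rm p}$ need not lie in $\mathcal K$. The inversion has bounded derivatives near the true readings, so after decreasing $c$,

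$$\|\mathbf x^{\rm p}-\mathbf x^\star\|_\infty\le C\|\boldsymbol\eta\|_\infty\le\delta_1 .$$

Let $\mathcal T_k=\{\mathbf x_k:\|\mathbf x_k-\mathbf x_k^{\rm p}\|_\infty\le3\delta_1\}$. Every point of $\mathcal T_k$ is regular at $k$, so $F_k=\check F_k$ is convex there. If $\hat{\mathbf x}$ solves (2), then it satisfies (5), and $\hat{\mathbf x}_k\in\mathcal T_k$ for all $k\notin\mathcal S(\hat{\mathbf x})$.

Put $D=\lfloor C_1\sigma^4N\rfloor$, and divide each $\Omega_k$ into cells of side at most $\varepsilon/(CN)$. Enumerate all sets $\mathcal S$ of at most $D$ buses, together with one cell for each $k\in\mathcal S$. There are at most $(N/\varepsilon)^{CD}$ choices.

For each choice, minimize $\sum_{k\notin\mathcal S}F_k$ over the feasible $\mathbf x$ whose stars lie in the chosen cells for $k\in\mathcal S$, and in $\mathcal T_k$ otherwise. This is a convex program over a polytope. The ellipsoid method detects infeasibility or solves it within $\varepsilon/2$ in time $\mathrm{poly}(N,\ln(1/\varepsilon))$ [18]. Return the computed point with the smallest $F$.

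By (10), one of the polytopes contains $\hat{\mathbf x}$. On it, $\sum_{k\in\mathcal S}F_k$ varies by at most $\varepsilon/2$, which proves the accuracy claim. If $D=0$, only one convex program is needed.

Finite precision does not affect these bounds. The objective is $CN$-Lipschitz, and $\mathbf x^\star$ has margin $1/\Lambda$. Rounding the data, and rounding the limits inward, to $O(\ln(N/\varepsilon))$ digits therefore changes the optimum by an arbitrarily small multiple of $\varepsilon$. ∎

### E. Proof of Lemma 3

Here $o(1)$ refers to $\sigma\to0$ with $f$ fixed. Put $\rho=\sqrt\sigma$. By (7), $q/R\le Cf^2$ and $\rho\ln q=o(1)$. Let $\mathcal E$ be the event that all noises in the bias network are at most $\rho$ in absolute value. Then

$$\mathbb P(\mathcal E^c)\le C\sigma^{-4}e^{-1/(2\sigma)} .$$

*1) The exceptional event.* Keep the true non-terminal magnitudes and the zero tree angles, and add $\Delta/(4d+1)$ to every true path angle. This state respects the limits and shows that $0\le\min F_{\rm b}\le C+\|\boldsymbol\eta\|^2$. On $\mathcal E^c$, set $Q=0$ and $U=C+\pi+\|\boldsymbol\eta\|^2$. By the Cauchy–Schwarz inequality, this contributes $o(1)$ to $\mathbb EU$.

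*2) Moments of the fitted angles.* Clip each noise to $[-\rho,\rho]$, which changes nothing on $\mathcal E$. Let $\mathbf z_{[l]}$ contain the readings of line $l$ and its two end buses. For path $i$, define

$$\Theta_i=\sum_{l\in\text{path }i}A(\mathbf z_{[l]}).$$

The $\Theta_i$ are independent and identically distributed. The clipped noises are independent and symmetric, with variance $\sigma^2+O(\sigma^3)$ and third absolute moment $O(\sigma^3)$. The true angles of a path sum to zero, and only adjacent summands of $\Theta_i$ share a reading. Taylor's theorem therefore gives

$$|\Theta_i|\le C\rho d,\qquad\mathbb E\Theta_i=d\big(\bar\beta\sigma^2+O(\sigma^3)\big),\qquad\mathrm{Var}\,\Theta_i\le C\sigma^2d .$$

Define

$$\lambda_i=\frac{\Theta_i}R,\qquad\hat f=\sum_{i=1}^q\lambda_i,\qquad Q_0=\frac R2\sum_{i=1}^q\lambda_i^2 ,$$

and set $Q=Q_0$ on $\mathcal E$. Substituting (7) gives

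$$|\lambda_i|\le C\rho,\qquad\mathbb E\hat f=f+o(1),\qquad\mathrm{Var}\,\hat f\le C\sigma^2,\qquad\mathbb EQ_0\le C .\tag{11}$$

Also, $\sum_i|\lambda_i|\le\sqrt{2qQ_0/R}\le C(1+Q_0)$.

Send a flow $\lambda_i$ from $s_0$ to $t_0$ through path $i$. Let $\lambda_l$ be the resulting total flow on line $l$, and let $\boldsymbol\lambda_{\rm t}$ be its restriction to the tree lines. Every state satisfies

$$\sum_l\lambda_l\vartheta_l=\hat f\Delta .\tag{12}$$

A tree line serving $n_l$ paths has

$$\mathbb E\lambda_l^2=(n_l/q)^2(\mathbb E\hat f)^2+(n_l/q)\mathrm{Var}\,\hat f .$$

At depth $b$ of either tree, the numbers $n_l$ sum to at most $q$, and each is at most $2^{1-b}q$. Summing over depths gives

$$\mathbb E\|\boldsymbol\lambda_{\rm t}\|^2\le Cf^2+o(1),\qquad\|\boldsymbol\lambda_{\rm t}\|_1\le C(1+Q_0)\ln q .\tag{13}$$

*3) Lower bound on $\mathcal E$.* Take any state within the limits, and let $\mathbf r=\mathbf h(\mathbf x)-\mathbf z$ be its residual vector on the bias network. A path line has $\vartheta_l=A(\mathbf z_{[l]}+\mathbf r_{[l]})$. With $\mathbf z^\star$ denoting the noiseless readings,

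$$\big|\vartheta_l-A(\mathbf z_{[l]})-\nabla A(\mathbf z^\star_{[l]})^\top\mathbf r_{[l]}\big|\le C\big(\|\mathbf r_{[l]}\|^2+\rho\|\mathbf r_{[l]}\|\big).\tag{14}$$

When $\|\mathbf r_{[l]}\|$ is below a small constant, this is Taylor's theorem. Otherwise it holds because the left side is bounded.

Multiply (14) by $|\lambda_l|$ and sum over the path lines. On these lines $|\lambda_l|\le C\rho$ and $\sum\lambda_l^2\le2Q$, so the total is at most $C\rho(F_{\rm b}+Q)$. Let $\mathbf r^{(i)}$ contain the residuals of path $i$, including its end buses. Since $\sum_i\lambda_i\Theta_i=2Q$, identity (12) becomes

$$\hat f\Delta=2Q+\sum_i\lambda_i\mathbf g^\top\mathbf r^{(i)}+\sum_{l\text{ tree}}\lambda_l\vartheta_l+O\big(\rho(F_{\rm b}+Q)\big).\tag{15}$$

On a tree line, $|\vartheta_l|\le C|p_l|\le C(|r_l|+\rho)$, because all magnitudes are at least $V_->0$. Completing squares on the paths and on the tree lines gives

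$$\tfrac12\|\mathbf r^{(i)}\|^2\ge-\lambda_i\mathbf g^\top\mathbf r^{(i)}-\tfrac12R\lambda_i^2,\qquad\tfrac12r_l^2\ge-\lambda_l\vartheta_l-C\lambda_l^2-C\rho|\lambda_l| .$$

Sum these inequalities and use (13) and (15):

$$(1+C\rho)F_{\rm b}\ge Q-\hat f\Delta-C\|\boldsymbol\lambda_{\rm t}\|^2-C\rho(1+Q)\ln q .\tag{16}$$

The right side is at most $C(1+Q)$, and $F_{\rm b}\ge0$. The factor $1+C\rho$ can therefore be removed by enlarging the last constant.

*4) Upper bound on $\mathcal E$.* At each non-terminal tree bus, including the leaves, set $V_k=\sqrt{z_k}$. On each tree line set $\vartheta_l=\arcsin(z_l/(V_sV_t))=O(\rho)$. All these meters then have zero residual. To obtain a consistent state, path $i$ must have total angle $\Delta-o_i$, where $|o_i|\le C\rho\ln q$.

Start from the state of path $i$ that fits all its readings exactly. It is within $C\rho$ of the true state in every coordinate, and its total angle is $\Theta_i$.

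Let $\mathbf J_0$ be the Jacobian, at the true state, of the map from the interior magnitudes and line angles of a path to the corresponding readings. Omit the two zero end entries of $\mathbf g$, and put $\mathbf u=\mathbf J_0^{-1}\mathbf g$. Each row of $\mathbf J_0^{-1}$ has at most three nonzero entries, all bounded, so $\|\mathbf u\|_\infty\le C$. By the definition of $\mathbf g$, the angle entries of $\mathbf u$ sum to $\mathbf g^\top\mathbf g=R$.

Move the state of path $i$ by $\tau_i\mathbf u$, where

$$\tau_i=(\Delta-o_i-\Theta_i)/R=O(\rho).$$

The total angle is now correct, and the limits are respected. The residual vector is $\tau_i\mathbf g$, up to $O(\rho|\tau_i|)$ in each of its $O(R)$ entries. Hence

$$F_{\rm b}\le(1+C\rho)\sum_i\frac{(\Delta-o_i-\Theta_i)^2}{2R}\le Q-\hat f\Delta+Cf^2+C\rho(1+Q)\ln q .\tag{17}$$

The last step uses $q/R\le Cf^2$ and $\sum_i|\lambda_i|\le C(1+Q)$.

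By (16) and (17), the bound (8) holds on $\mathcal E$ with

$$U=Cf^2+C\|\boldsymbol\lambda_{\rm t}\|^2+C\rho(1+Q)\ln q+\pi|\hat f-f| .$$

Step 1, (11) and (13) give $\mathbb EU\le Cf^2+o(1)$. Taking $\sigma$ small completes the proof. ∎

### F. Proof of Lemma 4

Put $\omega_i=1/V_i=1+\chi_i$. For a core line $l$, let $\omega_l=\omega_i$ if it meets the main bus $i$, and let $\omega_l=1$ otherwise. We have

$$\sin\vartheta_l=\frac{\sin\vartheta_l^\star+\varrho_l}{V_sV_t}.$$

Also, $|\arcsin X-X|\le CX^2$ on $[-1,1]$, and an auxiliary bus $t$ has $|1/V_t-1|\le C|\varrho_t|$. It follows that

$$\big|\vartheta_l-\omega_l(\vartheta_l^\star+\varrho_l)\big|\le C\Big(\kappa^2+\varrho_l^2+\sum_t\varrho_t^2\Big),\tag{18}$$

where $t$ ranges over the auxiliary ends of $l$.

*Lower bound.* Define multipliers on the core lines by

$$\lambda_{(i^+,k^-)}=\kappa^2(\chi_i+\chi_k),\qquad\lambda_{(i^\pm,i)}=\mp\kappa^2\sum_{k:\,ik\in\mathcal H}(\chi_i+\chi_k),\qquad\lambda_{(i',i)}=\lambda_{(i'',i')}=-f .$$

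The first two families form a circulation. Thus $\sum_l\lambda_l\vartheta_l=-f\sum_i(\theta_{i''}-\theta_i)$. Dropping the costs of the main voltage meters gives

$$\Phi\ge\sum_l\big(\tfrac12w_l\varrho_l^2-\lambda_l\vartheta_l\big)+\tfrac12\sum_{t\text{ auxiliary}}\varrho_t^2 .$$

Insert (18), noting that $|\lambda_l|\le C\kappa^2$ and $w_l\ge\kappa$. For small $\kappa$, the last sum absorbs the errors $C\kappa^2\varrho_t^2$. The errors $C\kappa^2\varrho_l^2$ leave each line with weight at least $(1-C\kappa)w_l$. Minimizing over each $\varrho_l$ separately gives

$$\Phi\ge-\sum_l\Big(\lambda_l\omega_l\vartheta_l^\star+\frac{\lambda_l^2\omega_l^2}{2w_l}\Big)-C\kappa^4n .$$

On lines of weight one, the quadratic term is $O(\kappa^4)$. Up to these terms, the lines $(i',i)$ and $(i'',i')$ contribute

$$6\kappa^3\omega_i-3\kappa^3\omega_i^2-6\kappa^3=-3\kappa^3(1+\chi_i^2).\tag{19}$$

The remaining lines contribute, for each edge $ik$ of $\mathcal H$,

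$$2\kappa^3(\chi_i+\chi_k)(\omega_i+\omega_k)-4\kappa^3(\chi_i+\chi_k)-\kappa^3(\chi_i+\chi_k)^2=\kappa^3(\chi_i+\chi_k)^2 .\tag{20}$$

Since $\mathcal H$ is cubic, $\sum_{ik}(\chi_i+\chi_k)^2=3\sum_i\chi_i^2+2\Psi(\boldsymbol\chi)$. The squares cancel against those in (19), which proves the lower bound.

*Upper bound.* Set $V_i=1/\omega_i$, set all auxiliary magnitudes to one, and take

$$\theta_i=0,\qquad\theta_{i^\pm}=\pm\kappa\omega_i,\qquad\theta_{i'}=-\kappa\omega_i\chi_i,\qquad\theta_{i''}=\theta_{i'}-\kappa .$$

For small $\kappa$ this state respects the limits. Up to $O(\kappa^3)$, the value of $\varrho_l$ is $-\kappa\omega_i$ on $(i',i)$, is $\kappa(\chi_i+\chi_k)$ on $(i^+,k^-)$, and is zero on the other lines. Each main voltage meter costs $O(\kappa^4)$.

Up to $O(\kappa^4)$, each vertex therefore contributes

$$3\kappa^3\omega_i^2-6\kappa^3(\omega_i\chi_i+1)=-3\kappa^3(1+\chi_i^2),$$

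and each edge contributes $\kappa^3(\chi_i+\chi_k)^2$. These values agree with (19) and (20). ∎

### G. Proofs of Theorem 3 and Corollary 3

We choose $\kappa$ below, and then choose $\sigma_0$ small in terms of $\kappa$.

The full network is connected and has maximum degree four. By (7), it has $\Theta(n\sigma^{-4})$ buses. Its true line angles are consistent, because the terminals of each bias network have equal true angles. They are at most $\theta_0/2$ in absolute value, and all noise levels lie in $[\sigma,\sigma/\kappa^2]$. This proves (a).

Let $Q_i$ and $U_i$ be given by Lemma 3 for the bias network at vertex $i$. The lemma applies because $|\theta_i-\theta_{i''}|\le2\theta_0\le\pi$.

For a core meter, put $\tilde\eta_j=\sqrt{w_j}\,\eta_j$, which has variance $\sigma^2$. Its cost differs from $\frac12w_j\varrho_j^2$ by at most $C(|\tilde\eta_j|+\tilde\eta_j^2)$, uniformly over the state. Hence, for every core state within the limits, the minimum of $F$ over the remaining buses differs from $\Phi+\sum_iQ_i$ by at most

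$$U_{\rm tot}=\sum_iU_i+C\sum_{j\in\text{core}}\big(|\tilde\eta_j|+\tilde\eta_j^2\big).$$

For small $\sigma_0$, we have $\mathbb EU_{\rm tot}\le C\kappa^4n$. Markov's inequality gives $U_{\rm tot}\le100C\kappa^4n$ with probability at least $0.99$. Work on this event.

The function $\Psi$ is affine in each coordinate. Any $\boldsymbol\chi$ can therefore be rounded to $\{\pm\zeta\}^n$, one coordinate at a time, without increasing $\Psi$. A sign pattern cutting $m$ edges has $\Psi=\zeta^2(3n/2-2m)$. Thus

$$\Psi_{\min}=\zeta^2\big(3n/2-2\,\mathrm{maxcut}(\mathcal H)\big).$$

Lemma 4 now gives

$$\Big|F^{\rm opt}-\sum_iQ_i+3\kappa^3n-2\kappa^3\Psi_{\min}\Big|\le C\kappa^4n .\tag{21}$$

It also shows that every feasible $\mathbf x$ with $F(\mathbf x)\le F^{\rm opt}+\kappa^4n$ satisfies

$$\Psi(\boldsymbol\chi)\le\Psi_{\min}+C\kappa n .\tag{22}$$

Rounding this $\boldsymbol\chi$ yields a cut within $C\kappa n$ of the maximum. Since the $Q_i$ are computable, (21) gives the same accuracy from any number within $\kappa^4n$ of $F^{\rm opt}$.

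The constant $C$ does not depend on $\kappa$. Choose $\kappa$ so that $C\kappa\le\alpha$, and then choose $c$ so that $c\sigma^4N\le\kappa^4n$. This proves (b).

For Corollary 3, let $\mathcal H$ be the complete graph on four vertices and let $\sigma\to0$. Then $N=\Theta(\sigma^{-4})$, $\Psi_{\min}=-2\zeta^2$, and

$$\Psi(\boldsymbol\chi)=\tfrac12\Big(\sum_i\chi_i\Big)^2-\tfrac12\sum_i\chi_i^2\ge-\tfrac12\sum_i\chi_i^2 .$$

By (22), every solution of (2) has $\sum_i\chi_i^2\ge4\zeta^2-C\kappa$. For small $\kappa$, this forces $|\chi_i|\ge\zeta/2$ at all four main buses, whose true values are $\chi_i=0$. ∎
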